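# Optimality of Myopic Sensing in Multichannel Opportunistic Access: A Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses one of $n$ independent, statistically identical two-state Markov channels in each time slot, and earns a unit reward if that channel is good. Ahmad, Liu, Javidi, Zhao and Krishnamachari proved that, for positively correlated channels, it is optimal always to sense the channel most likely to be good. We give a short proof of this theorem for every number of channels, horizon, discount factor and initial belief. The proof works directly with the optimal value function. An induction shows that sensing is never worth more than a sure unit of reward with no observation. The theorem then follows by evaluating one convex function at two points. The round robin description of the myopic policy, and the coupling and reordering arguments built on it, are not needed.

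## I. Introduction

Consider a transmitter that shares $n$ channels with other users and can examine only one of them per slot. Each channel alternates between a good state, $1$, and a bad state, $0$, according to a Markov chain with transition probabilities $p_{ij}$. Sensing a channel produces a reward if the channel is good, and it also produces information for later slots. The myopic policy disregards the information and maximizes the chance of a reward now. The main theorem of Ahmad, Liu, Javidi, Zhao and Krishnamachari [1, Theorem 1] says that nothing is lost by doing so when $p_{11}\ge p_{01}$.

This theorem was preceded by a proof for $n=2$ in [2], and by a proof under restrictions on the parameters in [3]. The argument in [1] first describes the myopic policy as a round robin on an ordered list of channels, and introduces a polynomial giving the reward of every such list. A coupling of sample paths bounds the effect of rotating the list. Two inductions then control the effect of exchanging neighbors, and a last induction sorts the list. The simplest subsequent proof that we know is that of Ahmad and Liu [4], which allows several channels to be sensed at once and is developed further in [5]. It keeps the lists, the polynomials and the sorting, and proves the rotation and exchange inequalities by a joint induction, with four cases for the first and three for the second.

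Our proof uses none of these objects and never computes the reward of the myopic policy. To compare sensing channel $j$ with sensing channel $i$, we let the probability $\omega_j$ that channel $j$ is good vary. The advantage of $j$ over $i$ is concave in $\omega_j$, and by symmetry it vanishes at $\omega_j=\omega_i$. It is therefore enough to check $\omega_j=1$, that is, to show that a channel known to be good should be used. A short induction, with no case analysis, supplies this fact.

Sections II and III set up the model and its dynamic program. Section IV contains the entire proof. Sections V and VI treat negative correlation and the infinite horizon. Section VII discusses earlier work and recovers the theorem of [4], and Section VIII concludes.

## II. Problem Formulation

The states of the $n$ channels are independent Markov chains on $\{0,1\}$ with common transition probabilities $p_{ij}$. Initially channel $i$ is good with probability $\omega_i$, where $\bar\omega=(\omega_1,\dots,\omega_n)\in[0,1]^n$ is arbitrary. In slot $t$ the user chooses a channel, observes its state without error, and receives that state as the reward $R_t$. A policy $\pi$ makes each choice on the basis of the earlier choices and observations. The three objectives of [1] are to maximize

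$$
\begin{aligned}
\text{(P1)}\quad & E^\pi\Big[\sum_{t=1}^{T}\beta^{t-1}R_t\Big], && 0\le\beta\le1,\\
\text{(P2)}\quad & E^\pi\Big[\sum_{t=1}^{\infty}\beta^{t-1}R_t\Big], && 0\le\beta<1,\\
\text{(P3)}\quad & \limsup_{T\to\infty}\frac1T\,E^\pi\Big[\sum_{t=1}^{T}R_t\Big].
\end{aligned}
$$

Given the past, the channels remain independent. The user's knowledge is thus summarized by the *information state*, the vector of conditional probabilities that the channels are good, which we again denote by $\bar\omega$. Put

$$\tau(x)=x\,p_{11}+(1-x)\,p_{01}.$$

In one slot, the entry $\omega_i$ of an unobserved channel becomes $\tau(\omega_i)$. The entry of the observed channel becomes $\tau(1)=p_{11}$ or $\tau(0)=p_{01}$, according to the observation.

We apply $\tau$ to vectors entry by entry. We write $\bar\omega^{a\to z}$ for the vector $\bar\omega$ with its $a$th entry replaced by $z$.

## III. The Optimal Policy and the Myopic Policy

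### A. Dynamic Programming Equations

Let $V_t(\bar\omega)$ be the optimal expected reward in (P1) from slot $t$ on, discounted to slot $t$. Let $V_t(\bar\omega;a)$ be the same quantity when channel $a$ must be sensed in slot $t$. The standard dynamic programming recursion [6] is $V_{T+1}=0$ and, for $1\le t\le T$,

$$U_t(\bar\omega):=\beta\,V_{t+1}(\tau(\bar\omega)),\tag{1}$$

$$V_t(\bar\omega;a)=\omega_a+\omega_a\,U_t(\bar\omega^{a\to1})+(1-\omega_a)\,U_t(\bar\omega^{a\to0}),\tag{2}$$

$$V_t(\bar\omega)=\max_a V_t(\bar\omega;a).\tag{3}$$

A policy that always attains the maximum in (3) is optimal. The abbreviation $U_t(\bar\omega)$ can be read as the value of letting slot $t$ pass with no reward and no observation.

### B. The Myopic Policy

The myopic policy senses a channel $a$ with the largest $\omega_a$, breaking ties arbitrarily. This definition is all that we use about it.

## IV. Optimality of the Myopic Policy when $p_{11}\ge p_{01}$

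Positive correlation is the following hypothesis.

**Assumption 1.** $p_{11}\ge p_{01}$.

The result to be proved is [1, Theorem 1]. We state it for every pair of channels, whether or not one of them is the myopic choice.

**Theorem 1.** *Under Assumption 1, for all $0\le\beta\le1$, $1\le t\le T$ and $\bar\omega\in[0,1]^n$,*

$$V_t(\bar\omega;j)\ge V_t(\bar\omega;i)\qquad\text{whenever }\omega_j\ge\omega_i.\tag{4}$$

*In particular, the myopic policy is optimal for (P1).*

We use two lemmas. The first records standard properties of the recursion, valid for all transition probabilities.

**Lemma 1.** *The functions $U_t$, $V_t(\cdot\,;a)$ and $V_t$ are convex in each coordinate, and $V_t(\bar\omega;a)$ is affine in $\omega_a$. If $\omega_i=\omega_j$, then $V_t(\bar\omega;i)=V_t(\bar\omega;j)$.*

*Proof.* Suppose that $V_{t+1}$ is convex in each coordinate, as $V_{T+1}=0$ is. Then so is $U_t$, because $\tau$ is affine. The right side of (2) is affine in $\omega_a$, and in any other coordinate it is a nonnegative combination of convex functions. The maximum in (3) preserves convexity, which completes the induction. The last assertion holds because (1)–(3) are unchanged by relabeling the channels. ∎

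The second lemma says that an observation has nonnegative value, and that the observation and the immediate reward together are worth at most one.

**Lemma 2.** *Under Assumption 1, for all $1\le t\le T$, all $\bar\omega$ and all $a$,*

$$\omega_a\;\le\;V_t(\bar\omega;a)-U_t(\bar\omega)\;\le\;1.\tag{5}$$

*Proof.* The lower bound follows from (2) and the convexity of $U_t$ in coordinate $a$. The upper bound holds for $t=T$, since $U_T=0$. Let $t<T$, and assume (5) at time $t+1$.

Fix $\bar\omega$ and $a$, and put $x=\omega_a$. For $z\in[0,1]$, let $\bar\nu_z$ be the vector $\tau(\bar\omega)$ with its $a$th entry replaced by $z$. The loss from having to sense channel $a$ in that state is

$$r(z)=V_{t+1}(\bar\nu_z)-V_{t+1}(\bar\nu_z;a).$$

By Lemma 1, $r$ is convex. By (5) at time $t+1$, its first term is at most $U_{t+1}(\bar\nu_z)+1$ and its second is at least $U_{t+1}(\bar\nu_z)+z$. Hence

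$$0\le r(z)\le 1-z.$$

Thus $r$ is a convex function with its minimum at the right endpoint, so it is nonincreasing. Assumption 1 gives $\tau(x)\le p_{11}$, and so $r(\tau(x))\ge r(p_{11})\ge x\,r(p_{11})$. Now (1) and (2) give

$$
\begin{aligned}
V_t(\bar\omega;a)-U_t(\bar\omega)
&=x+\beta\big[x\,V_{t+1}(\bar\nu_{p_{11}})+(1-x)\,V_{t+1}(\bar\nu_{p_{01}})-V_{t+1}(\bar\nu_{\tau(x)})\big]\\
&=x+\beta\big[x\,r(p_{11})+(1-x)\,r(p_{01})-r(\tau(x))\big]\\
&\le x+\beta(1-x)\,r(p_{01})\;\le\;1.
\end{aligned}\tag{6}
$$

The second equality holds because $V_{t+1}(\bar\nu_z)-r(z)$ is affine in $z$ and $\tau(x)=xp_{11}+(1-x)p_{01}$. ∎

*Proof of Theorem 1.* Let $i\ne j$ and $\omega_i\le\omega_j$. For $z\in[0,1]$, put

$$d(z)=V_t(\bar\omega^{j\to z};i)-V_t(\bar\omega^{j\to z};j).$$

By Lemma 1, $d$ is convex and $d(\omega_i)=0$. By (2) and Lemma 2,

$$d(1)=V_t(\bar\omega^{j\to1};i)-U_t(\bar\omega^{j\to1})-1\le0.$$

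Hence $d\le0$ on the interval $[\omega_i,1]$, which contains $\omega_j$. This is (4). ∎

The two hypotheses on the channels have separate roles. Positive correlation is used once, in the inequality $\tau(x)\le p_{11}$. That the channels are statistically identical is needed only for $d(\omega_i)=0$.

## V. The Case of $p_{11}<p_{01}$

The deduction of (4) from (5) is valid for all transition probabilities. The four-channel counterexample in [1, Section V] therefore shows that (5) can fail when $p_{11}<p_{01}$. It does hold under heavy discounting, which recovers one part of [1, Theorem 2].

**Proposition 1.** *If $\beta\le1/2$, then (4) and (5) hold for all transition probabilities.*

*Proof.* Only the upper bound in (5) for $t<T$ needs an argument. Keep the notation $x$ and $\bar\nu_z$. Fix a policy for slots $t+1,\dots,T$, viewed as a function of the observations, that is optimal from $\bar\nu_{p_{11}}$. Let $\ell(z)$ be its expected discounted reward from $\bar\nu_z$. Conditioning on the starting state of channel $a$ shows that $\ell$ is affine.

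Take $r(z)=V_{t+1}(\bar\nu_z)-\ell(z)$. Then $r(p_{11})=0$ and $0\le\beta r\le\beta/(1-\beta)\le1$, so every step of (6) remains valid. ∎

The results of [1] and [2] for $n\le3$ negatively correlated channels are separate from Theorem 1, and we do not reprove them.

## VI. Infinite Horizon

The myopic policy does not depend on the horizon, so the infinite horizon conclusions of [1] follow by taking limits.

**Theorem 2.** *Under Assumption 1, the myopic policy is optimal for (P2) and (P3). Its average reward in (P3) exists as a limit.*

*Proof.* By Theorem 1, the myopic policy earns at least as much as any other policy over the first $T$ slots, for every $T$. Letting $T\to\infty$ gives optimality for (P2). Taking $\beta=1$ and dividing by $T$ first gives optimality for (P3).

It remains to show that $v_T(\bar\omega)/T$ converges, where $v_T$ is the optimal undiscounted reward over $T$ slots. Put $\lambda=p_{11}-p_{01}$. If $\lambda=1$, the channels never change state. Then $(T-n)q\le v_T(\bar\omega)\le Tq$, where $q$ is the probability that some channel is good, and the limit is $q$.

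Suppose that $\lambda<1$. Applying Lemma 2 $m$ times gives

$$0\le v_T(\bar\omega)-v_{T-m}(\tau^m(\bar\omega))\le m\qquad(m\le T).$$

In each coordinate, $v_{T-m}$ is a maximum over policies of affine maps from $[0,1]$ to $[0,T]$, so it is $T$-Lipschitz. Since $\tau$ has slope $\lambda$, any two initial states satisfy

$$|v_T(\bar\omega)-v_T(\bar\omega')|\le m+n\lambda^mT.$$

Put $M_T=\sup_{\bar\omega}v_T(\bar\omega)$. Letting $T\to\infty$ and then $m\to\infty$ shows that $(M_T-v_T(\bar\omega))/T\to0$. Finally, splitting the horizon gives $M_{S+T}\le M_S+M_T$, so $M_T/T$ converges by Fekete's lemma on subadditive sequences. ∎

## VII. Discussion and Related Work

The sensing problem is a restless bandit in the sense of Whittle [7]. Results on myopic optimality for such bandits are surveyed in [8]. Koole, Liu and Righter [9] gave conditions for myopic optimality in a related transmission model, by showing that its value function is linear in each user's probability. Ouyang and Teneketzis [10] gave sufficient conditions for channels with more than two states.

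Several of our tools are familiar. Convexity of the value function under partial observation is classical [6]. Liu and Zhao [11, Lemma 2] compare an affine action value with a convex one to obtain a threshold policy for a single channel with a subsidy for idling. Using symmetry to locate a zero of the difference between two action values is an old device in bandit problems; see Feldman [12]. Convexity was also the main tool in the work that preceded [1], where, as [1] reports, it did not get past $n=2$ without restrictions on the parameters.

The upper bound in (5) was suggested by the rotation inequality [1, Lemma 3], in which one extra unit of reward compensates for starting the round robin one position behind. What we add is a bound of this kind for the optimal value function itself, its proof from the convexity of the loss $r$, and the reduction of the theorem to a channel known to be good.

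The shorter proof does not come from treating a smaller problem than [4]. The same two steps give the theorem of that paper.

**Proposition 2** (Ahmad and Liu [4]). *Suppose that $k$ channels are sensed in each slot, where $1\le k\le n$, and that each good one earns a unit reward. Under Assumption 1, sensing the $k$ channels with the largest probabilities is optimal for (P1).*

*Proof.* For a set $A$ of channels, let $\bar\omega^A$ be the random vector obtained from $\bar\omega$ by replacing the entries $\omega_a$, $a\in A$, with independent Bernoulli variables having those means. Keep (1) and (2) as definitions, and replace (3) by

$$V_t(\bar\omega)=\max_{|A|=k}V_t(\bar\omega;A),\qquad V_t(\bar\omega;A)=\sum_{a\in A}\omega_a+E\,U_t(\bar\omega^A).$$

Lemma 1 holds with the same proof, and $V_t(\bar\omega;A)$ is affine in $\omega_a$ for $a\in A$. For $a\notin B$ we have

$$V_t(\bar\omega;B\cup\{a\})=\sum_{b\in B}\omega_b+E\,V_t(\bar\omega^B;a).\tag{7}$$

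If (5) holds at time $t$, then so does (4), by the proof of Theorem 1. By (7), exchanging a sensed channel for an unsensed one of at least equal probability then cannot lower the value. So the $k$ largest are optimal at time $t$.

It remains to prove (5). The lower bound and the case $t=T$ are as before. For the induction step, let $B$ consist of the $k-1$ channels other than $a$ with the largest entries in $\tau(\bar\omega)$, and take

$$r(z)=V_{t+1}(\bar\nu_z)-V_{t+1}(\bar\nu_z;B\cup\{a\}).$$

By the preceding paragraph at time $t+1$, for each $z$ some set $B\cup\{c\}$ is optimal at $\bar\nu_z$. Hence (7) and (5) at time $t+1$ give $0\le r(z)\le1-z$. The rest of the proof of Lemma 2 is unchanged. ∎

## VIII. Conclusion

For positively correlated channels, an observation is worth at most the probability that the observed channel is bad. It follows that a channel known to be good should be used, and convexity and symmetry extend this preference to the channel most likely to be good. This proves the optimality of myopic sensing in the full generality of [1, Theorem 1], directly from the dynamic programming equations.

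## References

[1] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009. arXiv:0811.0637.

[2] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, 2008. arXiv:0712.0035.

[3] T. Javidi, B. Krishnamachari, Q. Zhao, and M. Liu, "Optimality of myopic sensing in multi-channel opportunistic access," in *Proc. IEEE Int. Conf. Communications (ICC)*, 2008.

[4] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," in *Proc. Allerton Conf.*, 2009. arXiv:0910.1954.

[5] Y. Liu, M. Liu, and S. H. A. Ahmad, "Sufficient conditions on the optimality of myopic sensing in opportunistic channel access: A unifying framework," arXiv:1309.3692, 2013.

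[6] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Operations Research*, vol. 21, no. 5, 1973.

[7] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[8] J. Niño-Mora, "Markovian restless bandits and index policies: A review," *Mathematics*, vol. 11, art. 1639, 2023. arXiv:2601.13045.

[9] G. Koole, Z. Liu, and R. Righter, "Optimal transmission policies for noisy channels," *Operations Research*, vol. 49, no. 6, 2001.

[10] Y. Ouyang and D. Teneketzis, "On the optimality of myopic sensing in multi-state channels," arXiv:1305.6993, 2013.

[11] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle's index for dynamic multichannel access," arXiv:0810.4658, 2008.

[12] D. Feldman, "Contributions to the 'two-armed bandit' problem," *Ann. Math. Statist.*, vol. 33, 1962.
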